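# Complete Identification of Hard Interventions in Bipartite Graphical Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bipartite graphical causal model (BGCM), a hard intervention can remove one equation in order to fix a variable that is normally determined by another. Such an intervention may reverse the causal ordering or create feedback, and the identification theory of Pearl's do-calculus does not cover it. We determine when its effect can be computed from observational data. For nonparametric models satisfying solvability and positivity conditions, with latent confounders and confounded feedback clusters, we give a necessary and sufficient graphical criterion. It applies to every feasible hard intervention and every set of outcomes, and can be checked in polynomial time. The criterion combines the classical hedge condition with two conditions on a hypergraph associated with the query. For acyclic models, these two conditions also characterize the effects that can be computed from all ordinary perfect interventions together. Some effects cannot, even when every ordinary effect is identifiable. Without confounding, every hard intervention on an acyclic model is identifiable.

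## 1 Introduction

A physician adjusts a dose until a patient's blood pressure reaches a prescribed value. This fixes the blood pressure, but it leaves the physiological mechanism intact and replaces the rule for choosing the dose. Patient characteristics that used to affect the blood pressure now affect the dose.

Blom et al. (2021) formalized such interventions as $\mathrm{do}(f:X_v=\xi)$, where the replaced equation $f$ and the target $v$ are chosen separately. Mooij (2026) made them the elementary interventions of BGCMs and derived a calculus of domain invariances from a Markov property. That calculus does not say which effects are identifiable. In its running example, a bathtub, it gives no relation between the observational distribution and the intervention that reverses the causal ordering.

For ordinary interventions on acyclic models, the identification problem was solved by Tian and Pearl (2002), Shpitser and Pearl (2006), and Huang and Valtorta (2006). Their solution relies on each remaining equation determining the same variable before and after the intervention. We solve the problem without this property.

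Our results are:

1. a sound and complete polynomial-time criterion for identifying hard interventions in regular BGCMs whose feedback clusters are confounded (Theorem 6);
2. a characterization of the hard interventions whose effects are determined by ordinary experiments (Theorem 7);
3. an elimination rule (Lemma 8) which, together with the operations of Tian and Pearl, computes every identifiable effect.

## 2 Background

### 2.1 Equations, Clusters, and Districts

Let $G=(V,F,E)$ be a bipartite graph of observed real variables $V$ and equations $F$, with a perfect matching. We write $\mathrm{nb}(c)$ for the set of equations in which the variable $c$ occurs.

A *subsystem* is a pair $(A,N)$ with $A\subseteq F$ and $N\subseteq V$ whose induced subgraph has a perfect matching. Given such a matching, write $f\to g$ if the variable matched to $f$ occurs in $g$. We call $f$ *anterior* to $g$, and to the variable matched to $g$, if there is a possibly trivial directed path from $f$ to $g$. This is Simon's (1953) causal ordering, and it does not depend on the matching (Dulmage and Mendelsohn, 1958).

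A *cluster* will always be a strongly connected component of the observational system $(F,V)$, regarded as a set of equations. For a union of clusters $A$, let $V(A)$ be the set of variables matched to $A$. The graph is *acyclic* if all clusters are singletons.

The exogenous variables $U$ are latent and independent, with values in arbitrary standard Borel spaces. Each equation has a private one. The graph also lists the *shared* ones and the equations in which they may occur. Equation $f$ reads $0=\phi_f(X_V,U)$, where $\phi_f$ is measurable, is $C^1$ in $X_V$, and depends only on the neighbors of $f$. An observed exogenous variable is represented by giving it an equation of its own.

Two equations are *confounded* if they share a latent variable. A set of equations is *connected* if it is connected under this relation. The *districts* of $A\subseteq F$ are its maximal connected subsets.

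**Assumption 1.** Every cluster is connected.

This holds for every acyclic graph. It also holds for block-recursive simultaneous equations with unrestricted dependence among the disturbances of each block.

### 2.2 Regular Models and Identifiability

We need the subsystems to be solvable. The following notion strengthens the analogous requirement on simple structural causal models (Bongers et al., 2021). We regard $\mathbb R^N$ as a coordinate subspace of $\mathbb R^V$.

**Definition 2 (Regular model).** A model on $G$ is *regular* if:

- **(R1)** For every subsystem $(A,N)$, every $u$, and all offsets $s_f\in\mathbb R^V$, the equations $\phi_f(x+s_f,u)=0$, $f\in A$, have exactly one solution $x\in\mathbb R^N$. Their Jacobian determinant at the solution is nonzero, with a sign that depends only on $(A,N)$.
- **(R2)** For every cluster $C$, and all values of the shared latent variables and of the variables outside $V(C)$, the solution of $(C,V(C))$ has a strictly positive Lebesgue density.

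Condition (R1) holds for linear equations with random coefficients whose subsystem determinants keep their signs. It also holds for nonlinear equations whose gradients stay uniformly close to a generic coefficient matrix. The noise need not be scalar or additive, and the equations need not be monotone in it. Example 13 shows that the sign requirement cannot simply be dropped.

A *hard intervention* $\mathrm{do}(I:X_T=\xi)$ replaces the equations $I\subseteq F$ by $X_T=\xi$. It is *feasible* if $(F\setminus I,V\setminus T)$ is a subsystem. A *query* is a distribution

$$\mathbb P\big(X_Y\,\Vert\,\mathrm{do}(I:X_T=\xi)\big),\qquad \emptyset\ne Y\subseteq V\setminus T,$$

under a feasible intervention. It is *identifiable* if any two regular models on $G$ with the same $\mathbb P(X_V)$ agree on it.

An intervention is *ordinary* if $I$ is a union of clusters and $T=V(I)$. On acyclic graphs these are exactly Pearl's perfect interventions. Their effects are the Markov kernels $Q_A$, for unions of clusters $A$, which give the law of the solution of $(A,V(A))$ at fixed values of the other variables.

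**Definition 3 (Hull).** Let $D\subseteq F$ be connected. Start with $A=F$ and alternate two operations: keep only the equations anterior to $D$ in $(A,V(A))$, and keep only the district of $A$ containing $D$. The set at which this stabilizes is the *hull* $\langle D\rangle$.

By Assumption 1, every set in this process is a union of clusters. On acyclic graphs, $\langle D\rangle\neq D$ is the obstruction known as a *hedge*.

## 3 The Identification Criterion

### 3.1 The Hypergraph of a Query

Fix a query. Let $S$ be the set of equations anterior to $Y$ in $(F\setminus I,V\setminus T)$, and let $W$ be the set of variables matched to them there. Only variables in $W\cup T$ occur in $S$, so the query is obtained by solving $(S,W)$.

Add a vertex $r$ that represents reading the outcome. On $\Omega=S\cup\{r\}$, each variable $c\in W$ defines a hyperedge

$$e(c)=\begin{cases}(\mathrm{nb}(c)\cap S)\cup\{r\}&\text{if }c\in Y,\\ \mathrm{nb}(c)\cap S&\text{otherwise.}\end{cases}$$

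**Definition 4 (Tight set).** For $Z\subseteq\Omega$, let $N(Z)=\{c\in W:e(c)\subseteq Z\}$. The set $Z$ is *tight* if $|N(Z)|=|Z|-1$. For $Z\neq\emptyset$, let $\mathrm{cl}(Z)$ be the smallest tight set containing $Z$.

Lemma 15 shows that $\mathrm{cl}(Z)$ exists and can be found by a graph search. A tight set not containing $r$ has one more equation than it has internal variables. To the rest of the system it therefore looks like a single equation.

**Definition 5 (Terminal cluster).** Let $C$ be a cluster contained in a district $D$ of $S$. A variable in $V(C)$ is *visible* if it belongs to $T\cup Y$ or occurs in $S\setminus C$. The cluster is *terminal* if it has exactly one visible variable and this variable does not occur in $D\setminus C$. If $V(C)\subseteq W$, we write

$$\mathrm{out}(C)=\bigcup_{c\in V(C)}e(c)\setminus C.$$

### 3.2 Soundness and Completeness

**Theorem 6 (Identification).** Under Assumption 1, a query is identifiable if and only if the following conditions hold.

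- **(I1)** Every district $D$ of $S$ satisfies $\langle D\rangle=D$. In particular, $S$ and its districts are unions of clusters.
- **(I2)** For every district $D$ of $S$ and every $c\in W\setminus V(D)$ occurring in $D$,
$$e(c)\not\subseteq \mathrm{cl}(e(c)\cap D).$$
- **(I3)** Every non-terminal cluster $C\subseteq S$ satisfies $V(C)\subseteq W$ and
$$\mathrm{cl}(\mathrm{out}(C))\cap C=\emptyset.$$

These conditions do not depend on $\xi$ and can be checked in polynomial time.

Condition (I1) says that each district's response to fixed inputs is identifiable. Condition (I2) says that confounded equations which share an unfixed input can be merged before that input is solved for. Condition (I3) says that non-terminal clusters can still be solved in their observational direction.

For an ordinary intervention, (I2) and (I3) hold automatically. Indeed, for each cluster $C$, the equations strictly after $C$ in $(S,W)$ form, together with $r$, a tight set that contains $\mathrm{out}(C)$ and avoids $C$. The criterion then reduces to the hedge criterion. In general, the two new conditions have a meaning of their own.

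**Theorem 7 (Identification from ordinary experiments).** Suppose that Assumption 1 holds and that $S$ is a union of clusters, as is always the case for acyclic graphs. Among regular models, the query is determined by the collection of all kernels $Q_A$ if and only if (I2) and (I3) hold.

We prove sufficiency in Appendix B and necessity in Appendix C.

## 4 Computing Identifiable Effects

### 4.1 An Elimination Rule

Solving random equations appears to require the joint law of their values at all points. The next lemma needs only one evaluation point per equation.

**Lemma 8 (Elimination).** Let $g_1,\dots,g_n:\mathbb R^n\to\mathbb R$ be random $C^1$ functions, and let $w$ be a random continuous vector-valued function on $\mathbb R^n$. Suppose that for all offsets $s=(s_1,\dots,s_n)$ the equations $g_i(x+s_i)=0$ have a unique solution $x^*(s)$, with a nonzero Jacobian determinant of one fixed, non-random sign.

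Then the laws of the vectors $(w(x^0),g_1(x^1),\dots,g_n(x^n))$, for $x^0,\dots,x^n\in\mathbb R^n$, determine the law of $w(x^*(0))$.

Explicitly, let $\psi$ be bounded and continuous, let $\rho_\varepsilon$ be a smooth probability density supported in the $\varepsilon$-ball of $\mathbb R^n$, and put

$$\Gamma(x^0,\dots,x^n)=\mathbb E\Big[\psi(w(x^0))\prod_i 1\{g_i(x^i)>0\}\Big].$$

Then

$$\mathbb E\,\psi(w(x^*(0)))=\pm\lim_{\varepsilon\to0}\int\!\Big[\int \Gamma(x,x+s_1,\dots,x+s_n)\det\big(\nabla\rho_\varepsilon(s_i)\big)_{i}\,ds\Big]dx,\tag{1}$$

where the sign is fixed by the case $\psi\equiv1$.

**Corollary 9 (No confounding).** Let $G$ be acyclic, without shared latent variables. Then every query is identifiable. Let $H_f(x)$ be the observational conditional distribution function of the variable matched to $f$, given the other variables in $f$. If these functions are $C^1$, then $X_{V\setminus T}$ has the interventional density

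$$\left|\det\left(\frac{\partial H_f}{\partial x_c}\right)_{f\in F\setminus I,\ c\in V\setminus T}\right|\quad\text{at }x_T=\xi.\tag{2}$$

For an ordinary intervention the matrix is triangular, and (2) is the truncated factorization.

### 4.2 Examples

**Example 10 (Bathtub: reversing the causal ordering).** The bathtub equations of Mooij (2026) relate outflow, pressure and depth:

$$f_1:\ X_O=X_I,\qquad f_2:\ X_O=X_K\sqrt{X_P},\qquad f_3:\ X_P=X_gX_D.$$

Treat $X_I,X_K,X_g$ as latent, with positive densities on $(0,\infty)$. In logarithmic coordinates the model is regular. By (2), when the conditional distribution functions are $C^1$, the density of $(X_O,X_P)$ under $\mathrm{do}(f_1:X_D=\xi)$ is

$$\big|\partial_o\,\mathbb P(X_P\le p\mid X_O=o)\cdot\partial_p\,\mathbb P(X_D\le\xi\mid X_P=p)\big|.$$

This is the intervention for which the Markov property yields no invariance. The formula holds for every regular model on the same graph, so the physical laws need not be known.

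**Example 11 (Treating to a target).** A randomized dose $X_a$ affects two confounded markers $X_1,X_2$, which affect a score $X_b$. The equations are $f_a(X_a)$, $f_1(X_a,X_1)$, $f_2(X_a,X_2)$ and $f_b(X_1,X_2,X_b)$. Every ordinary effect is identifiable.

The intervention $\mathrm{do}(f_a:X_b=\xi)$ turns $f_1,f_2,f_b$ into a feedback loop. Conditions (I1) and (I3) hold, and (I2) only concerns the input $a$ of $\{f_1,f_2\}$.

For $Y=\{a\}$, we have $\mathrm{cl}(\{f_1,f_2\})=\{f_1,f_2,f_b\}$, which omits $r\in e(a)$. The distribution of the required dose is therefore identifiable.

For $Y=\{1\}$, we have $e(a)=\{f_1,f_2\}$, so (I2) fails. No collection of ordinary experiments identifies the resulting distribution of the first marker.

**Example 12 (A confounded chain).** Consider $X_a\to X_m\to X_b$ with $f_m,f_b$ confounded, and again $\mathrm{do}(f_a:X_b=\xi)$. The cluster $\{f_m\}$ is non-terminal. For $Y=\{a\}$, its set $\mathrm{out}(\{f_m\})=\{f_b\}$ is tight, and the query is identifiable. For $Y=\{a,m\}$, this set becomes $\{f_b,r\}$, whose closure is $\Omega$. Now (I3) fails.

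**Example 13 (The sign requirement).** Let $X_1$ be standard normal and let $X_2$ solve

$$\Phi(X_2-\sigma X_1)+\sigma h(X_1,X_2)=U.$$

Here $\Phi$ is the normal distribution function, $\sigma$ is a fair sign, $U$ is uniform, the three random inputs are independent, and $h$ is a small smooth bump. The equation is uniquely solvable for either variable, but its derivative in $X_1$ has a random sign. The observational distribution does not depend on $h$. The density of $X_1$ under $\mathrm{do}(f_1:X_2=\xi)$ contains the term $-\partial_1h(x_1,\xi)$.

## 5 Discussion and Related Work

The intervention semantics are those of Blom et al. (2021) and Mooij (2026), and resemble the instruments and targets of Tinbergen (1952). Druzdzel and van Leijen (2001) study reversible mechanisms in discrete Bayesian networks. García Meixide and van der Laan (2025) choose instrument policies that induce a desired treatment *distribution*, whereas the interventions here attain the target for every unit.

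Condition (I1) comes from the ID algorithm. Forré and Mooij (2019) extended that algorithm soundly to cyclic models, and Chen and Mooij (2026) give a complete theory for ancestral graphs under selection bias. These works concern interventions that replace the target's own equation. To our knowledge, no complete criterion was available when the equation and the target are chosen separately.

Several ingredients have precedents. In one dimension, Lemma 8 is the inversion behind Fisher's (1930) fiducial argument. In general it is a form of the signed Kac–Rice formula, and (2) reflects the principle that independent random hypersurfaces intersect, on average, as the wedge product of their expected currents (see Mathis and Stecconi, 2024). The contrast in Example 11 is related to the identification of conditional average derivatives, which is possible with one outcome (Hoderlein and Mammen, 2007) but generally fails with several (Kasy, 2022). Tight sets belong to the theory of hypergraphic matroids (Lorea, 1975; Frank et al., 2003). The random signs in Appendix C adapt the parity construction of Shpitser and Pearl (2006).

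Our theorems have two restrictions beyond solvability. First, (R2) excludes deterministic relations among observed variables. Second, independent disturbances inside a feedback cluster may carry additional information, which is the subject of the identification theory of simultaneous equations (Benkard and Berry, 2006). For a graph violating Assumption 1, adding a shared latent variable to each cluster gives a sufficient condition, and we do not claim that it is necessary. Feedback created by the intervention is unrestricted.

## 6 Conclusion

For regular BGCMs with confounded feedback clusters, identifiability of a hard intervention is a graphical property that can be decided in polynomial time. It can fail because the relevant ordinary kernels are not identifiable, or because these kernels do not determine the solution in the new causal ordering. When neither happens, the elimination rule computes the effect.

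# Supplementary Material

## A Graphical Preliminaries

We write $\delta_f$ for the unit vector at $f$.

**Lemma 14 (Trees in clusters).** Let $C$ be a cluster and $c'\in V(C)$. For each $c\in V(C)\setminus\{c'\}$ one can choose a pair in $\mathrm{nb}(c)\cap C$ so that these pairs form a spanning tree of $C$. Consequently:

1. Every nonempty proper subset $N$ of $V(C)$ has at least $|N|+1$ neighbors in $C$.
2. If each column $c\ne c'$ of a $C\times V(C)$ matrix is $\delta_f-\delta_g$ for its pair $\{f,g\}$, the determinant is, up to sign, the sum of column $c'$.

*Proof.* Pair the equation matched to $c$ with its successor on a shortest directed path to the equation matched to $c'$. For (1), choose $c'\notin N$ and note that the pairs of $N$ form a forest. For (2), add all rows to one row and use that a reduced incidence matrix of a tree has determinant $\pm1$. ∎

We call the columns in (2) the *tree columns for $c'$*.

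A family $(e(c))_{c\in W}$ of subsets of $\Omega$ is a *hypertree* if one can choose distinct pairs, one from each $e(c)$, that form a spanning tree of $\Omega$. The hypergraph of a query is a hypertree. To see this, pair the equation matched to $c$ in $(S,W)$ with $r$ if $c\in Y$, and otherwise with its successor on a shortest directed path towards $Y$.

A *representation* assigns to each $c\in W$ a column in $\mathbb R^\Omega$ that is supported on $e(c)$ and sums to zero. If some representation is a basis of the zero-sum vectors, then the family is a hypertree. Indeed, by multilinearity of the determinant, there is then a basis whose columns all have the form $\delta_f-\delta_g$.

**Lemma 15 (Tight sets).** In a hypertree:

1. $|N(Z)|\le|Z|-1$ for all $Z\ne\emptyset$, and $\Omega$ is tight.
2. If tight sets $Z,Z'$ intersect, then $Z\cap Z'$ and $Z\cup Z'$ are tight, and $N(Z\cup Z')=N(Z)\cup N(Z')$.
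3. For $Z\neq\emptyset$, $\mathrm{cl}(Z)$ exists and can be found by a graph search.
4. A generic representation is a basis of the zero-sum vectors. If the coefficient of column $c$ in the expansion of $\delta_f-\delta_g$ vanishes generically, then $e(c)\not\subseteq\mathrm{cl}(\{f,g\})$.

*Proof.* For (1), the pairs of $N(Z)$ form a forest on $Z$.

For (2), we have

$$|N(Z\cup Z')|\ge|N(Z)\cup N(Z')|=|N(Z)|+|N(Z')|-|N(Z\cap Z')|\ge|Z\cup Z'|-1.$$

By (1), equality holds throughout.

For (3), root the spanning tree at some $z\in Z$. Match each variable to the endpoint of its pair that is farther from $z$. This gives a bijection $v\mapsto c_v$ from $\Omega\setminus\{z\}$ to $W$. A set containing $z$ is tight exactly when it contains $e(c_v)$ for each of its vertices $v\neq z$. Repeatedly adding these hyperedges to $Z$ gives $\mathrm{cl}(Z)$.

For (4), root the tree at $g$. Let column $c_v$ be $\delta_v$ minus the uniform distribution on $e(c_v)\setminus\{v\}$. Consider the random walk from $f$ that moves according to these distributions and stops at $g$. It is absorbed almost surely. If $n_v$ is its expected number of visits to $v\ne g$, then $\delta_f-\delta_g$ is the combination of the columns $c_v$ with coefficients $n_v$. Since $f$ is arbitrary, the columns form a basis. By the description in (3), $n_v>0$ for all $v\in\mathrm{cl}(\{f,g\})\setminus\{g\}$. Thus, if $e(c)\subseteq\mathrm{cl}(\{f,g\})$, the coefficient of column $c$ is a nonzero rational function of the representation. ∎

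Matchings, clusters and hulls are computable in polynomial time, so part (3) proves the complexity claim of Theorem 6. By part (1), each cluster in $S$ has a visible variable. A terminal cluster $C$ is tight, with $N(C)$ equal to its set of invisible variables.

## B Proof of Soundness

We first identify the kernels of the districts of $S$ and prove the elimination rule. We then merge tight sets until all equations have been solved. Conditions (I2) and (I3) ensure that the rule applies at each merge.

### B.1 Ordinary Kernels

The following argument is that of Tian and Pearl (2002), applied to clusters as in Forré and Mooij (2019).

**Lemma 16.** If $\langle D\rangle=D$, then $\mathbb P(X_V)$ determines $Q_D$.

*Proof.* The density $q_A$ of $Q_A$ is the expectation, over the shared latent variables, of the product of the cluster densities in (R2). It is positive, finite almost everywhere, and factorizes over the districts of $A$.

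If $A'\subseteq A$ is closed under taking anterior equations, then $q_{A'}$ is a marginal of $q_A$. Order the clusters of $A$ topologically, and let $A_{\le C}$ and $A_{<C}$ be the corresponding initial segments. For a district $D'$ of $A$, the factorization gives the telescoping identity

$$q_{D'}=\prod_{C\subseteq D'}\frac{q_{A_{\le C}}}{q_{A_{<C}}}.$$

Hence both operations of Definition 3 preserve identifiability almost everywhere. By (R1) and the implicit function theorem, $Q_D$ is weakly continuous in its inputs, so it is determined at every input. ∎

### B.2 The Elimination Rule

*Proof of Lemma 8.* Let $s_1,\dots,s_n$ be independent with density $\rho_\varepsilon$, and independent of $(g,w)$. Fix a realization of $(g,w)$ and put

$$\theta_i(x)=\int1\{g_i(x+y)>0\}\rho_\varepsilon(y)\,dy.$$

We claim that $x^*(s)$ has density $\pm\det(\nabla\theta_i(x))_i$, where the sign is that of the Jacobian.

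Let $\Theta_\tau$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\tau,\infty)$. For continuous compactly supported $\chi$,

$$\int\chi(x)\det\big(\nabla_x\Theta_\tau(g_i(x+s_i))\big)_i\,dx\longrightarrow\pm\chi(x^*(s))\qquad(\tau\to0),\tag{3}$$

uniformly for $s$ in a compact set. Indeed, $x^*$ is continuous by the implicit function theorem. By compactness, the maps $x\mapsto(g_i(x+s_i))_i$ are diffeomorphisms on balls of a common radius around $x^*(s)$, with images containing a common neighborhood of $0$. For small $\tau$ the integrand vanishes outside these balls, and a change of variables gives (3).

Now integrate (3) over $s$. By multilinearity, row $i$ of the determinant becomes

$$-\int\Theta_\tau(g_i(x+y))\nabla\rho_\varepsilon(y)\,dy,$$

which converges boundedly to $\nabla\theta_i(x)$. This proves the claim.

By the claim and Fubini's theorem,

$$\mathbb E\,\psi(w(x^*(s)))=\pm\int\mathbb E\big[\psi(w(x))\det(\nabla\theta_i(x))_i\big]\,dx.$$

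Expanding each row again gives the integral in (1), up to the factor $(-1)^n$. The left side tends to $\mathbb E\,\psi(w(x^*(0)))$ by bounded convergence. ∎

*Proof of Corollary 9.* For $f\notin I$, let $g_f$ be the variable observationally matched to $f$ minus its solution from $f$, evaluated at $x_T=\xi$. By (R1), these functions satisfy the hypotheses of Lemma 8. They are independent and $\mathbb P(g_f(x)>0)=H_f(x)$, so (1) with $w(x)=x$ proves identifiability. Taking expectations in the claim above, $x^*(s)$ has density $\pm\det(\nabla\,\mathbb E\theta_f)_f$. If the $H_f$ are $C^1$, this converges locally uniformly to (2). ∎

### B.3 Ordering the Non-Terminal Clusters

For the rest of this appendix, suppose that $S$ is a union of clusters and that (I2) and (I3) hold. For non-terminal clusters $C,C'$, put $O_C=\mathrm{cl}(\mathrm{out}(C))$ and write $C\prec C'$ if $O_C$ meets $C'$.

**Lemma 17.** The relation $\prec$ has no directed cycle.

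*Proof.* By (I3) and counting, $Z_C=C\cup O_C$ is tight and $N(Z_C)$ is the disjoint union of $V(C)$ and $N(O_C)$. We first show that

$$\text{if a tight set }Z\text{ meets both }C\text{ and }O_C,\text{ then }V(C)\subseteq N(Z).\tag{4}$$

Both $Z\cap Z_C$ and $Z\cap O_C$ are tight. Subtracting their counts gives $|N(Z)\cap V(C)|=|Z\cap C|>0$. All neighbors in $C$ of these variables lie in $Z\cap C$, so Lemma 14(1) gives (4).

Suppose that $C_1\prec\dots\prec C_n\prec C_1$ is a shortest cycle. By (I3), $n\ge2$. By Lemma 15(2), the set

$$Z=O_{C_1}\cup Z_{C_2}\cup\dots\cup Z_{C_n}$$

is tight, and each hyperedge contained in it lies in one of the displayed sets. It meets $C_1$, so $V(C_1)\subseteq N(Z)$ by (4).

The hyperedge of a visible variable of $C_1$ meets both $C_1$ and $O_{C_1}$. It must therefore lie in some $Z_{C_j}$ with $j\ge2$. Applying (4) again gives $V(C_1)\subseteq N(Z_{C_j})$, and hence $V(C_1)\subseteq N(O_{C_j})$. Thus $O_{C_1}\subseteq O_{C_j}$, so $C_j\prec C_2$. This is a shorter cycle, a contradiction. ∎

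### B.4 Merging Tight Sets

**Proposition 18.** The kernels $Q_D$ of the districts of $S$ determine the query.

*Proof.* Fix $X_T=\xi$. Regard $\{r\}$ as one more district, in which the variables of $Y$ occur.

We maintain a partition of $\Omega$ into tight sets, called *blocks*, and non-terminal clusters, called *pending*. A variable is *eliminated* if it lies in $N(B)$ for a block $B$. Every other variable $c\in W$ has a separate *copy* $z_{D,c}$ for each district $D$ in which it occurs, and the equations of $D$ read this copy.

A copy $z_{D,c}$ is *tied* if $c\in V(C)$ for a pending cluster $C\subseteq D$, and is *free* otherwise. Solving the pending clusters expresses the tied copies as random functions of the free ones.

Each block $B$ carries a random $C^1$ function $g_B$ of the copies read in $B$, with the following properties.

- **(P1)** If $r\notin B$, then $g_B$ is scalar. The equations of $B$ have a solution $x_{N(B)}$ exactly when $g_B(z)=0$, and it is then unique. At such a solution, their Jacobian with respect to $(x_{N(B)},z)$ can be brought into the form
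$$\begin{pmatrix}\mathrm{Id}&*\\0&\nabla g_B\end{pmatrix}$$
by left multiplication with an invertible matrix whose determinant has a sign independent of $z$ and $u$.
- **(P2)** If $r\in B$, the equations of $B$ have a unique solution $x_{N(B)}$ for every $z$. The vector $g_B(z)\in\mathbb R^Y$ lists $x_c$ for eliminated $c\in Y$, and $z_{\{r\},c}$ for the others.
- **(P3)** For every value of the free copies, the kernels $Q_D$ determine the joint law of the tied copies and all the $g_B$, evaluated at the free and tied copies.

*Initialization.* The blocks are $\{r\}$ and the terminal clusters. For a terminal cluster $C\subseteq D$ with visible variable $c$, let $g_C$ be $z_{D,c}$ (or $\xi_c$ if $c\in T$) minus the $c$-coordinate of the solution of $(C,V(C))$. Multiplication by the inverse Jacobian of this subsystem gives (P1), and (P2) is trivial.

No variable of a terminal cluster occurs elsewhere in its district. Hence the quantities in (P3) are known functions of the solutions of the separate districts at fixed inputs. These solutions are independent, with laws given by the $Q_D$. This proves (P3).

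*Step 1: substitution.* Suppose that a pending cluster $C\subseteq D$ has $\mathrm{out}(C)\subseteq B$ for a block $B$. Then $B\cup C$ is tight, with $N(B\cup C)=N(B)\cup V(C)$. Make it a block. Define its function from $g_B$ by replacing all copies of $V(C)$ with the solution of $C$. This preserves (P2), and row reduction with the Jacobian of $(C,V(C))$ preserves (P1).

For (P3), first set the copies of $V(C)$ in districts other than $D$ to a common value $x$. Only $g_B$ depends on $x$. Apply Lemma 8 to the equations $x_c-z_{D,c}=0$, $c\in V(C)$, with $w(x)$ consisting of all the quantities in (P3).

*Step 2: elimination.* Suppose that some union of at least two blocks is tight. Choose a minimal such union $Z=B_0\cup\dots\cup B_n$, with $r\in B_0$ if $r\in Z$. By tightness, the set

$$N=N(Z)\setminus\bigcup_iN(B_i)$$

has $n$ elements. These variables occur only in $Z$, so all their copies are free and no tied copy depends on them.

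We claim that each copy $z_{D,c}$ with $c\in N$ is read in only one block. This is clear for $D=\{r\}$. If $c\in V(D)$, then $c$ belongs to a terminal cluster, since Step 1 eliminates the variables of each cluster that it absorbs. Within $D$, it therefore occurs only in that cluster.

Otherwise, (I2) gives $c\notin N(\mathrm{cl}(e(c)\cap D))$. Unite this closure with all blocks that it meets. By Lemma 15(2), the result is a tight union of blocks inside $Z$ that does not contain $e(c)$. By minimality of $Z$, it is a single block. This proves the claim.

We can therefore set all copies of $N$ read in $B_i$ equal to $x^i\in\mathbb R^N$, choosing $x^0,\dots,x^n$ separately. Let $w(x^0)$ consist of $g_{B_0}$, the tied copies, and the functions of the blocks outside $Z$. By (P3), the law of

$$\big(w(x^0),g_{B_1}(x^1),\dots,g_{B_n}(x^n)\big)$$

is determined.

It remains to check the solvability hypothesis of Lemma 8. Root the spanning tree at a vertex of $B_0$. The matching in the proof of Lemma 15(3) shows that $(Z\setminus B_0,\ N(Z)\setminus N(B_0))$ is a subsystem. By (P1), solving $g_{B_i}(x+s_i)=0$ for $i=1,\dots,n$ is equivalent to solving this subsystem with offsets. Hence (R1) gives a unique solution, for all values of the other copies.

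The row operations in (P1) make the Jacobian of this subsystem block triangular, with diagonal blocks $\mathrm{Id}$ and $(\nabla_xg_{B_i})_{i\ge1}$. So the latter is invertible and its determinant has a fixed sign.

Make $Z$ a block, and let $g_Z$ be $g_{B_0}$ evaluated at $x^*(0)$. Lemma 8 gives (P3), and (P2) follows from uniqueness. A further row reduction with $(\nabla_xg_{B_i})_{i\ge1}$ gives (P1).

*Termination.* Each step reduces the number of parts. If there are pending clusters, Lemma 17 gives a pending $C$ for which $O_C$ meets no pending cluster. The union of the blocks meeting $O_C$ is then tight. If it is one block, Step 1 applies, and otherwise Step 2 applies. If there are no pending clusters and at least two blocks, Step 2 applies because $\Omega$ is tight.

We end with the single block $\Omega$. By (P2), $g_\Omega$ is $X_Y$ under the intervention. By (P3), its law is determined. ∎

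Proposition 18 proves sufficiency in Theorem 7. Together with Lemma 16, it proves sufficiency in Theorem 6.

## C Proof of Completeness

We construct nonlinear perturbations of a linear model whose distributions can be computed exactly under every intervention. We use them first to show that (I1) is necessary. We then show that identifiability forces a ratio of determinants to be invariant, and derive (I2) and (I3) from this invariance.

### C.1 An Explicit Family of Models

All matrices below are real $F\times V$ matrices supported on $E$. A matrix $a$, with rows $a_f$, is *nondegenerate* if $\det a_{A,N}\ne0$ for every subsystem $(A,N)$. Such matrices form a dense open set.

A *transfer* on $J\subseteq F$ is a matrix that vanishes outside the rows $J$ and has zero column sums. For $t\in\mathbb R^J$, let $a^t$ be $a$ with row $f$ multiplied by $t_f$ for each $f\in J$.

Let $k$ be the probability density with characteristic function

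$$\kappa(t)=(1-|t|/2)_+\,e^{-|t|},$$

and let $K$ be its distribution function. It is the convolution of a Fejér density with the Cauchy density. From the latter it inherits

$$k>0,\qquad |k'|\le k,\qquad k(x+y)\le2(1+y^2)\,k(x).\tag{5}$$

**Lemma 19 (Perturbation).** Let $a$ be nondegenerate and $J\subseteq F$ connected. Take finitely many transfers $\eta^j$ on $J$ and real functions $m_j\in C_c^\infty((-\pi,\pi)^J)$. For a subsystem $(A,N)$, put

$$M_{A,N}(t)=\sum_jm_j(t_J)\,\frac{\det(a^{t_J}+\eta^j)_{A,N}}{\det a_{A,N}}$$

if $J\subseteq A$, and $M_{A,N}=0$ otherwise.

For every sufficiently small $\varepsilon>0$, there is a regular model on $G$ with the following property. If $X$ solves $(A,N)$ at any fixed values of the other variables, then for all $t\in\mathbb R^A$,

$$\mathbb E\exp\Big(-i\sum_{f\in A}t_f\,a_f\cdot X\Big)=\Big[1+\frac\varepsilon2\big(M_{A,N}(t)+M_{A,N}(-t)\big)\Big]\prod_{f\in A}\kappa(t_f).\tag{6}$$

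*Proof.* With a separate argument $x^f\in\mathbb R^V$ for each $f\in J$, define

$$\Psi=\mathrm{Re}\sum_j(2\pi i)^{-|J|}\int m_j(t)\prod_{f\in J}\kappa(t_f)\,e^{i(t_fa_f+\eta_f^j)\cdot x^f}\,dt.$$

Expand $m_j$ in a Fourier series on $(-\pi,\pi)^J$. Its coefficients decay faster than any power. The term with index $\nu\in\mathbb Z^J$ contributes a multiple of

$$\prod_{f\in J}k(a_f\cdot x^f+\nu_f)\,e^{i\eta^j_f\cdot x^f}.$$

Expand the real part into products of sines and cosines, and give each factor the $|J|$-th root of the modulus of the coefficient. By (5), this yields

$$\Psi=\sum_l\prod_{f\in J}\psi_{lf}(x^f),\qquad \sum_l\big(|\psi_{lf}(x)|+|\nabla\psi_{lf}(x)|\big)\le \mathrm{const}\cdot k(a_f\cdot x),\tag{7}$$

with uniformly convergent series. Each $\psi_{lf}$ depends only on the variables in $f$.

*The model.* Choose a spanning tree of $J$ consisting of confounded pairs. For each tree edge, place a sequence of independent fair signs, indexed by $l$, in a latent variable shared by its endpoints. Let $\sigma_{lf}$ be the product of the $l$-th signs on the edges at $f$. For $J'\subseteq J$, the product $\prod_{f\in J'}\sigma_{lf}$ has mean one if $J'$ is empty or equal to $J$, and mean zero otherwise. Put

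$$H_f(x)=K(a_f\cdot x)+\varepsilon^{1/|J|}\sum_l\sigma_{lf}\psi_{lf}(x),$$

omitting the sum for $f\notin J$. Equation $f$ is $K^{-1}(H_f(X))=U_f$, where the private noise $U_f$ has density $k$.

*Regularity.* By (5), $e^{-|y|}\le k(x+y)/k(x)\le e^{|y|}$. Together with (7), this shows for small $\varepsilon$ that $0<H_f<1$ and

$$K^{-1}(H_f(x))=a_f\cdot x+O(\varepsilon^{1/|J|}),\qquad \nabla\big(K^{-1}\circ H_f\big)=a_f+O(\varepsilon^{1/|J|}),$$

uniformly in $x$ and the signs. By the contraction principle, every subsystem, with any offsets, defines a diffeomorphism $\mathbb R^N\to\mathbb R^A$ with the orientation of $a_{A,N}$. This gives (R1). Given the signs, the solution has the positive density $\mathrm{sgn}(\det a_{A,N})\det(\partial H_A/\partial x_N)$, which gives (R2).

*The distribution.* By the property of the signs,

$$\mathbb E\prod_{f\in A}H_f(x^f)=\prod_{f\in A}K(a_f\cdot x^f)+\varepsilon\,1\{J\subseteq A\}\,\Psi\prod_{f\in A\setminus J}K(a_f\cdot x^f).$$

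Apply the differential operator $\det(\partial/\partial x^f_c)_{f\in A,\,c\in N}$ and then set all $x^f=x$. The factors $e^{i\eta_f^j\cdot x}$ multiply to one, since transfers have zero column sums. The density of the solution is therefore

$$\frac{|\det a_{A,N}|}{(2\pi)^{|A|}}\ \mathrm{Re}\int\big(1+\varepsilon M_{A,N}(t)\big)\prod_{f\in A}\kappa(t_f)\,e^{it_fa_f\cdot x}\,dt.$$

Changing variables to $(a_f\cdot x)_{f\in A}$ and applying Fourier inversion gives (6). ∎

### C.2 What the Outcome Detects

Let $\mathcal L$ be the space of matrices $b$ satisfying

$$\sum_{f\in S}b_{fc}=0\qquad\text{for all }c\in W\setminus Y.$$

Appending a row $r$ that makes all column sums zero turns $b_{S,W}$ into a representation of the query hypergraph, and every representation arises in this way. Hence $\Delta(b)=\det b_{S,W}$ is not identically zero on $\mathcal L$.

Nondegenerate matrices are dense in $\mathcal L$. To see this, take $b\in\mathcal L$ with $\Delta(b)\neq0$, and a nondegenerate $a$ close to $b$. The row vector $t=\mathbf 1\,b_{S,W}\,(a_{S,W})^{-1}$ is close to $\mathbf 1=(1,\dots,1)$. So $a^t$ is nondegenerate, belongs to $\mathcal L$, and is close to $b$.

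If $a\in\mathcal L$, then $\sum_{f\in S}a_f\cdot X$ is an affine function of $X_Y$ under the intervention. By (6), two models from Lemma 19 with the same $a$ and $\varepsilon$ therefore disagree on the query, for every $\xi$, whenever they disagree on

$$M_{S,W}(\mathbf 1)+M_{S,W}(-\mathbf 1).\tag{8}$$

Given a nondegenerate $a\in\mathcal L$ and a district $D$ of $S$, let $\beta$ be a smooth function supported in a small neighborhood of $\mathbf 1\in\mathbb R^D$, with $\beta(\mathbf 1)=1$. The *reference model* uses $J=D$, the zero transfer, and $m(t)=\beta(t)/\prod_ft_f$. It has $M_{A,N}(t)=\beta(t_D)$ whenever $D\subseteq A$, so its value of (8) is one.

### C.3 Necessity of (I1)

**Proposition 20.** If (I1) fails, the query is not identifiable.

*Proof.* Let $D$ be a district of $S$ with $J=\langle D\rangle\ne D$. Since $J$ is connected and strictly contains $D$, we have $J\not\subseteq S$. Fix a nondegenerate $a\in\mathcal L$.

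We claim that for each $t\in\mathbb R^J$ with $t_D\in\mathrm{supp}\,\beta$, there is a transfer $\eta$ on $J$ with $\det(a^t+\eta)\ne0$. The determinant is, up to sign, the product of its cluster blocks. So we may treat the columns $V(C)$ of each cluster $C\subseteq J$ separately.

First we arrange that some column $c'\in V(C)$ has nonzero sum over $C$. If a variable of $C$ occurs in $J\setminus C$, a transfer in that column achieves this. Otherwise $C$ meets $D$, because every equation of $J$ is anterior to $D$ within $J$. Then $t_C\ne0$, so $t_C\,a_{C,V(C)}\ne0$, and such a column already exists.

Next add $\tau$ times the tree columns for $c'$. By Lemma 14(2), the determinant of the block is a polynomial in $\tau$ whose coefficient of $\tau^{|C|-1}$ is nonzero. A suitable $\tau$ proves the claim.

The compact set $\{t\in[-2,2]^J:t_D\in\mathrm{supp}\,\beta\}$ is thus covered by finitely many open subsets of $(-\pi,\pi)^J$, on each of which one transfer $\eta^j$ gives a nonzero determinant. Take a subordinate smooth partition of unity $(\chi_j)$ with compact supports, and put

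$$m_j(t)=\chi_j(t)\,\beta(t_D)\,\frac{\det a}{\det(a^t+\eta^j)}.$$

The resulting model has $M_{F,V}(t)=\beta(t_D)$ on $[-2,2]^F$. By (6), for a common small $\varepsilon$, it has the same observational distribution as the reference model. But $M_{S,W}=0$ because $J\not\subseteq S$, so the two models disagree on (8). ∎

### C.4 Necessity of (I2) and (I3)

Now suppose that $S$ is a union of clusters. On $\mathcal L$, define

$$\mu_C(b)=\det b_{C,V(C)},\qquad \mu=\prod_{C\subseteq S}\mu_C,\qquad R=\Delta/\mu.$$

These functions are not identically zero, since $\mathcal L$ contains nondegenerate matrices. Call a transfer $d$ *elementary* if it has a single nonzero column, equal to $\delta_f-\delta_g$ with $f,g$ in one district of $S$. Elementary transfers belong to $\mathcal L$.

**Proposition 21.** If the kernels $Q_A$ determine the query, then $\partial_dR\equiv0$ for every elementary transfer $d$.

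*Proof.* Suppose that this fails for a transfer $d$ in the district $D$. Then there are a nondegenerate $a\in\mathcal L$ and a small multiple $\eta$ of $d$ with $\mu(a+\eta)\ne0$ and $R(a+\eta)\ne R(a)$.

Choose the support of $\beta$ so small that $\mu(a^t+\eta)\neq0$ on it. Apply Lemma 19 with $J=D$, the transfer $\eta$, and

$$m(t)=\beta(t)\,\frac{\mu(a)}{\mu(a^t+\eta)}.$$

Only the cluster blocks inside $D$ change. Hence $M_{A,V(A)}(t)=\beta(t_D)$ for every union of clusters $A\supseteq D$, and $M_{A,V(A)}=0$ for all other unions of clusters. This model and the reference model therefore have the same kernels $Q_A$, including $Q_F=\mathbb P(X_V)$. Its value of (8), however, is $R(a+\eta)/R(a)\ne1$. ∎

**Proposition 22.** If $\partial_dR\equiv0$ for every elementary transfer $d$, then (I2) and (I3) hold.

*Proof.* *Condition (I2).* Let $c\in W\setminus V(D)$ and $f,g\in e(c)\cap D$. The entries $b_{fc},b_{gc}$ do not occur in $\mu$. Hence $\Delta$ has derivative zero in the direction $\delta_f-\delta_g$ of column $c$. By Cramer's rule, the coefficient of column $c$ in $\delta_f-\delta_g$ vanishes. Lemma 15(4) gives $e(c)\not\subseteq\mathrm{cl}(\{f,g\})$.

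Fix $g$ and take the union of these closures over $f\in e(c)\cap D$. By Lemma 15(2), the union is tight and does not contain $e(c)$. This proves (I2).

*Condition (I3), first part.* Let $C\subseteq D$ be non-terminal and let $c\in V(C)$ be visible. We find a matrix in $\mathcal L$ with $\mu_C\ne0$ whose column $c$ is $\delta_f-\delta_g$ for some $f,g\in D$.

If $C$ has another visible variable $c'$, use the tree columns for $c'$ and give column $c'$ a nonzero sum over $C$. Visibility of $c'$ makes this possible within $\mathcal L$. Otherwise $c$ occurs in some $g\in D\setminus C$. Then use the tree columns for $c$ and let column $c$ be $\delta_f-\delta_g$ with $f\in\mathrm{nb}(c)\cap C$. In both cases $\mu_C\neq0$ by Lemma 14(2).

Since $\mu_C$ is linear in column $c$, and no other factor of $\mu$ involves that column, the corresponding elementary transfer satisfies $\partial_d\mu\not\equiv0$. From $\partial_dR\equiv0$ we get

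$$R=\partial_d\Delta/\partial_d\mu.$$

As $R\not\equiv0$, this forces $c\in W$. Invisible variables belong to $W$ too, so $V(C)\subseteq W$. Moreover, the right side does not involve column $c$. Hence

$$\Delta/\mu_C\text{ does not depend on any visible column of }C.\tag{9}$$

*Condition (I3), second part.* Fix a visible $c'\in V(C)$ and $o'\in e(c')\setminus C$. Shrink the hyperedges of $V(C)$ to

$$e'(c')=(e(c')\cap C)\cup\{o'\},\qquad e'(c)=e(c)\cap C\quad(c\in V(C)\setminus\{c'\}),$$

and leave all others unchanged. This restricts only visible columns. By Lemma 14(2), $\mu_C$ is generically nonzero on representations of $e'$. By (9), so is $\Delta$. Thus $e'$ is a hypertree. In it, $C\cup\{o'\}$ is tight, and generically the columns $V(C)$ form a basis of the zero-sum vectors on this set.

Let $o\in\mathrm{out}(C)$, say $o\in e(c)$ with $c\in V(C)$ visible, and take $f\in e(c)\cap C$. In a generic representation of $e'$, replace column $c$ by $\delta_f-\delta_o$. By (9), this multiplies $\Delta$ and $\mu_C$ by the same factor.

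By Cramer's rule, the factor for $\Delta$ is the coefficient of column $c$ in $\delta_f-\delta_o$. The factor for $\mu_C$ is its coefficient in $\delta_f-\delta_{o'}$. Hence the coefficient of column $c$ in $\delta_o-\delta_{o'}$ vanishes. By Lemma 15(4), there is a set $Z\ni o,o'$ that is tight for $e'$ and does not contain $e'(c)$.

The intersection $Z\cap(C\cup\{o'\})$ is tight for $e'$. It therefore contains the shrunken hyperedges of exactly $|Z\cap C|$ variables of $V(C)$. These variables form a proper subset of $V(C)$, since $c$ is not among them, and their neighbors in $C$ lie in $Z\cap C$. Lemma 14(1) forces $Z\cap C=\emptyset$.

Consequently, $Z$ is also tight in the original hypergraph. All these sets $Z$ contain $o'$, so their union over $o\in\mathrm{out}(C)$ is tight. It contains $\mathrm{out}(C)$ and avoids $C$, which proves (I3). ∎

Propositions 21 and 22 prove necessity in Theorem 7. For Theorem 6, an identifiable query satisfies (I1) by Proposition 20, so $S$ is a union of clusters. The query is determined by $Q_F$, so Theorem 7 gives (I2) and (I3). This completes the proofs of both theorems. ∎
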